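# On the Complexity of Approximate Solutions for Uniformly Monotone Equilibrium Problems in Banach Spaces

Claude

*Autonomous unpublished manuscript*

We estimate the number of evaluations needed to approximate, within distance $\varepsilon$, the solution of an equilibrium problem generated by a bounded operator that is uniformly monotone of power $q\ge 2$. The worst case is taken over all Banach spaces and closed convex feasible sets. This number is polynomial in $1/\varepsilon$ when the set carries an auxiliary function with the same constants. We show that, in general, it is finite but not bounded by any elementary function of $1/\varepsilon$ for $2<q<3$. For strongly monotone problems it is finite and at least exponential in $\varepsilon^{-1/3}$. For $q\ge3$ and small $\varepsilon$ it is infinite.

## 1. Introduction

Let $K$ be a nonempty closed convex subset of a real Banach space $X$, let $T:K\to X^*$, and put $f(x,y)=\langle Tx,y-x\rangle$. We consider the equilibrium problem, in the sense of Blum and Oettli [1], of finding $\hat x\in K$ with
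$$f(\hat x,y)\ge0,\quad\forall y\in K.\tag{1.1}$$
Our standing assumptions are that, for some $q\ge2$,
$$\|Tx\|\le1,\qquad \langle Tx-Ty,x-y\rangle\ge\|x-y\|^q,\quad\forall x,y\in K.\tag{1.2}$$

Two special cases should be kept in mind.

(1) If $q=2$, then (1.1) is a strongly monotone variational inequality with a bounded operator.

(2) If $T=g'$, then (1.1) is the minimization of a Lipschitz, uniformly convex function $g$.

*Remark 1.1.* Arbitrary positive constants in (1.2) can be reduced to $1$ by rescaling $T$ and the norm. No Lipschitz constant for $T$ is prescribed.

Huang, Lan, and Teo [2], following the auxiliary problem principle of Cohen [3] and the work of Zhu and Marcotte [4], approximate $\hat x$ by solving
$$\rho f(x_n,y)-\rho f(x_n,x_{n+1})+\langle\varphi'(x_{n+1})-\varphi'(x_n),y-x_{n+1}\rangle\ge0,\quad\forall y\in K.\tag{1.3}$$
Their strong convergence theorem concerns bifunctions that are affine in $y$. Besides reflexivity, compactness, and continuity, it assumes a three-point form of strong monotonicity for $f$ and, separately, a strongly convex auxiliary function $\varphi$. In case (2), the problem itself guarantees that a uniformly convex auxiliary function exists. This suggests the following question: what can be computed from the monotonicity of $f$ alone?

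With an auxiliary function, (1.3) is the mirror descent method of Nemirovsky and Yudin [5], and its cost is polynomial (Remark 3.2). In online convex optimization, mirror descent with a suitable auxiliary function is nearly optimal in great generality [6]. Polynomial lower bounds for particular geometries can be found in [5, 7, 8]. One might therefore expect little to be lost when $\varphi$ is not given.

In this paper, we show that the loss is very large. Let $N_q(\varepsilon)$ be the worst-case number of evaluations of $T$ needed for solvable problems satisfying (1.2) (Definition 2.1). Put $\operatorname{tow}(0)=1$, $\operatorname{tow}(h+1)=2^{\operatorname{tow}(h)}$, and $\operatorname{tow}(t)=\operatorname{tow}(\lfloor t\rfloor)$. For small $\varepsilon$ and suitable positive constants, we prove
$$\begin{aligned}
\exp(\kappa\varepsilon^{-1/3})&\le N_2(\varepsilon)\le\operatorname{tow}(\varepsilon^{-C}),\\
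\operatorname{tow}\big(\kappa_q\sqrt{\ln(1/\varepsilon)}\big)&\le N_q(\varepsilon)\le\operatorname{tow}(\varepsilon^{-C_q})\qquad(2<q<3),
\end{aligned}\tag{1.4}$$
and $N_q(\varepsilon)=\infty$ for $q\ge3$. The lower bounds also hold for randomized methods. They come from finite-dimensional problems whose dimension is not bounded in advance. To our knowledge, no superpolynomial lower bound of this kind has been published for $q<3$.

Several of our tools have earlier models. Towers occur in the private learning of thresholds: Lemma 2.11 adapts the interior point recursion of [9], and Lemma 2.6 uses Ramsey's theorem in the manner of [10]. The stopping argument in Theorem 3.1 uses the triangular sequences of James [11] and resembles the analysis of infinite games in [12]. Lemma 2.4 follows [5, 7], and following heaviest children in a tree is a device from [13]. Reversible Markov chains entered Banach space geometry through Ball [14]; see [15] for their recent connection with superreflexivity.

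## 2. Preliminaries

The letter $C$ denotes absolute constants, and $C_q$ denotes constants depending only on $q$.

*Definition 2.1.* An operator $T:K\to X^*$ is *admissible* if it is norm-to-weak\* continuous, satisfies (1.2), and (1.1) has a solution. A *method* evaluates $T$ at adaptively chosen points of $K$ and outputs a point of $K$. It may depend on $X,K,q,\varepsilon$, and all other computation is free. We let $N_q(\varepsilon)$ be the least $N$ such that, for every $X$ and $K$, some deterministic method with at most $N$ evaluations comes within $\varepsilon$ of $\hat x$ for every admissible $T$.

For admissible $T$, (1.2) gives $\operatorname{diam}K\le2$ and
$$f(x,\hat x)\le-\|x-\hat x\|^q,\quad\forall x\in K.\tag{2.1}$$
In particular, $\hat x$ is unique.

*Definition 2.2.* We regard $u\in\mathbb R^n$ as a measure on $[n]=\{1,\dots,n\}$. Unless another norm is named,
$$\|u\|=\max\{|u(I)|: I\subset[n]\text{ is an interval}\}.$$
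Let $\mathcal M_n$ be the set of nonnegative measures of mass at most $1$, and $\mathcal P_n$ the set of probability measures. If $n=2^k$, the dyadic subintervals of $[n]$ are called *nodes*. They form a binary tree with the root at level $0$ and the leaves at level $k$. A *branch* is a chain $\Gamma_0\supset\dots\supset\Gamma_k$ with one node at each level.

**Lemma 2.3** (see [16–18]).

(i) *A variational inequality with a continuous operator on a nonempty compact convex subset of $\mathbb R^n$ has a solution.*

(ii) *Let $R(r,l,b)$ be the least $N$ such that every $b$-coloring of the $r$-subsets of $[N]$ is constant on the $r$-subsets of some $l$-set. For $b\ge2$, we have $R(2,l,b)\le b^{bl}$ and $R(r,l,b)\le\operatorname{tow}(C(r+l+\ln b))$.*

(iii) *A monotone map on an open subset of $\mathbb R^n$ is continuous almost everywhere.*

The next lemma reduces each lower bound to the construction of one operator.

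**Lemma 2.4.** *Let $n=2^k$, $k\ge1$, and let $X=(\mathbb R^n,\|\cdot\|_X)$. Assume that $|u(I)|\le\|u\|_X$ for every node $I$ and that $\mathcal P_n$ has diameter at most $4$. Let $S:\mathcal P_n\to X^*$ be continuous, with $\|Sx\|\le M$, $M\ge1$, and $\langle Sx-Sy,x-y\rangle\ge\|x-y\|_X^q$. Then*
$$N_q(\varepsilon)\ge m:=\Big\lfloor\frac{k}{2\log_2k+7}\Big\rfloor\qquad\text{for }\varepsilon\le\frac1{128M}.$$
*The same bound holds for randomized methods with success probability at least $1/2$.*

*Proof.* Assume $m\ge1$ and put $d=\lceil\log_2(64m^2)\rceil$, so that $md\le k$. Let $I_0=[n]$. For $1\le r\le m$, choose $I_r$ uniformly among the descendants of $I_{r-1}$ that lie $d$ levels below it. With $\xi_i$ independent and uniform on $[0,1/(16m)]$, define
$$g_r(x)=\mathbb E_\xi\max_{1\le i\le r}\Big(1-x(I_i)-\frac i{4m}+\xi_i\Big).$$
Each $g_r$ is convex and $C^1$, and $\|g_r'\|\le1$. If $x\in\mathcal P_n$ and $x(I_r)\le1/(16m)$, then the terms with $i>r$ are strictly smaller than the $r$th term. Hence $g_m'(x)=g_r'(x)$.

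Let $T=g_m'/2+S/(32M)$, and let $\hat x$ solve (1.1) on $\mathcal P_n$. For a point mass $y$ in $I_m$, we have $g_m(y)\le0$, so
$$\tfrac34-\hat x(I_m)\le g_m(\hat x)-g_m(y)\le\langle g_m'(\hat x),\hat x-y\rangle\le\tfrac14 .$$
Thus $\hat x(I_m)\ge1/2$.

Consider a method with queries $x_1,\dots,x_{m-1}$ and output $x_m$. Simulate it by answering the $r$th query with $g_r$ in place of $g_m$. Then $x_r$ is determined before $I_r$ is drawn, and so $x_r(I_r)>1/(16m)$ has probability at most $1/(4m)$. With probability at least $3/4$, this happens for no $r\le m$. The simulation is then the true run, and $\|x_m-\hat x\|_X>1/4$. Hence the method fails with probability at least $3/4$ for some fixed $I_1,\dots,I_m$.

Finally, multiply both $T$ and the norm by $\lambda=(32M)^{-1/(q-1)}$. Then (1.2) holds, and the error exceeds $\lambda/4\ge\varepsilon$. □

For a real function $a$ on a finite rooted tree, put
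$$w_I(a)=a_I-\max\{a_J: J\text{ is a child of }I\},$$
where the maximum is $0$ at a leaf. We write $I^-$ for the parent of $I$.

**Lemma 2.5.** *If $u=a-b$, then*
$$\sum_I\big(w_I(a)-w_I(b)\big)u_I\ge\frac12\sum_{I\ne\mathrm{root}}\min\{u_I^2,(u_I-u_{I^-})^2\}.$$

*Proof.* Over the children $J$ of any given vertex, $\max a_J-\max b_J$ lies between $\min u_J$ and $\max u_J$. It is therefore a convex combination $\sum\lambda_Ju_J$. The left side equals
$$\frac12u_{\rm root}^2+\frac12\sum_{I\text{ leaf}}u_I^2+\frac12\sum_{I\ne\rm root}\big[(1-\lambda_I)u_I^2+\lambda_I(u_I-u_{I^-})^2\big].\qquad\square$$

We shall combine this lemma with a simple count. Let $x\in\mathcal M_n$ and $t>0$. In any tree of nodes ordered by inclusion, the minimal nodes of mass greater than $t$ are disjoint. Hence
$$\#\{I:\max_{J\text{ child of }I}x(J)\le t<x(I)\}\le1/t.\tag{2.2}$$

**Lemma 2.6.** *Let $1/\delta\ge2$ be an integer, and put $\omega=100\delta^3$. Let $A:\mathcal P_n\to\mathbb R^n$ be continuous and monotone, with $\langle Ax,y-x\rangle\le2$. If $\langle Ax-Ay,x-y\rangle\ge\omega$ whenever $\|x-y\|\ge\delta/8$, then $n\le\operatorname{tow}(C\delta^{-5})$.*

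*Proof.* We first replace $A$ by a map whose values have bounded variation. Put $\Lambda=32/\delta$, and let $e_i$ be the point masses. For $z\in\mathcal P_n$, let $\tilde z=(z-e_1)/2$. Choose a solution $(x,y,s)$ of the variational inequality for the map
$$(x,y,s)\mapsto(Ax-s,\;Ay+s,\;x-y-\tilde z)$$
on $\mathcal P_n\times\mathcal P_n\times\{\|s\|_*\le\Lambda\}$, and write $s=s(z)$. With $g=\tilde z-x+y$, we have $\langle s,g\rangle=\Lambda\|g\|$. Testing the first two components at $(z+e_i)/2$ and $(e_1+e_j)/2$ gives
$$\Lambda\|g\|+(s_i-s_j)/2\le4.$$
Thus $\|g\|\le\delta/8$ and $|s_i-s_j|\le8$. Also $\sum|s_{i+1}-s_i|\le2\Lambda$, since $\|s\|_*\le\Lambda$.

For two points $z,z'$, adding the variational inequalities gives
$$\tfrac12\langle s-s',z-z'\rangle\ge\langle Ax-Ax',x-x'\rangle+\langle Ay-Ay',y-y'\rangle.$$
If $\|z-z'\|\ge\delta$, then $\|x-x'\|+\|y-y'\|\ge\delta/4$, and hence
$$\langle s(z)-s(z'),z-z'\rangle\ge2\omega.\tag{2.3}$$
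Subtracting a constant from each $s(z)$, we may assume that its entries lie in $[-8,8]$.

Put $m=4\delta^{-4}$, $r=\delta m$, and $\tau=\omega/8$. Given $i_0<\dots<i_{2m}$, let $z$ be uniform on $i_1,i_3,\dots,i_{2m-1}$. Color this tuple by the values $s(z)_{i_l}$, $0\le l\le 2m$, rounded down to multiples of $\tau$. If $n>\operatorname{tow}(C\delta^{-5})$, there is a homogeneous set $H$ of size $4m+1$. Let $b_0,a_1,b_1,\dots,a_m,b_m$ be the exact values for one tuple in $H$. Then $\sum_i|2a_i-b_{i-1}-b_i|\le2\Lambda$.

Suppose that $z$ is uniform on $m$ of the even-numbered elements of $H$. By homogeneity, $s(z)$ is within $\tau$ of $a_i$ at the $i$th atom. It is within $\tau$ of $b_i$ at each non-atom of $H$ that is preceded by exactly $i$ atoms.

For $0\le j\le m-r$, take two such measures $z,z'$ that share their first $j$ and their last $m-j-r$ atoms. Let the remaining $r$ atoms of $z$ all precede those of $z'$. Then $\|z-z'\|=\delta$, and (2.3) gives
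$$2\sum_{i=j+1}^{j+r}a_i-r(b_j+b_{j+r})\ge2m\omega-4r\tau.$$
Replacing $2a_i$ by $b_{i-1}+b_i$, we obtain
$$E_j:=2\sum_{i=1}^{r-1}b_{j+i}-(r-1)(b_j+b_{j+r})\ge2m\omega-4r\tau-2\Lambda\ge m\omega.$$
Let $B_j=\sum_{i=1}^{r-1}i(r-i)b_{j+i}$. Then $E_j=2B_j-B_{j-1}-B_{j+1}$ and $|B_j|\le4r^3/3$. With $l=m/4$, it follows that
$$\tfrac{16}3r^3\ge2B_l-B_0-B_{2l}\ge l^2m\omega=\tfrac{25}4r^3,$$
which is a contradiction. □

The rest of this section is needed only for the tower lower bound.

*Definition 2.7.* A *network* is a symmetric function $c:V\times V\to[0,\infty)$ on a finite set $V$. Put $|c|=\sum_{v,w}c(v,w)$. For $Z:V\to\mathbb R^n$, put
$$\Delta Z_v=\sum_wc(v,w)(Z_w-Z_v),\qquad\mathcal D(Z)=\sum_v\|\Delta Z_v\|,\qquad\mathcal E_q(Z)=\sum_{v,w}c(v,w)\|Z_v-Z_w\|^q.$$

Summation by parts gives, for any functionals $S_v$,
$$\sum_{v,w}c(v,w)\langle S_v-S_w,Z_v-Z_w\rangle=-2\sum_v\langle S_v,\Delta Z_v\rangle.\tag{2.4}$$
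Isolated vertices will be ignored. If $|c|=1$, let $(v_t)$ be the stationary reversible Markov chain for which $(v_0,v_1)$ has law $c$. The law of $(v_0,v_t)$ is again a network. By telescoping, the quantity $\mathcal D$ for that network is at most $t\mathcal D(Z)$.

**Lemma 2.8.** *Suppose that $\mathcal E_q(Z)\le M\mathcal D(Z)$ for every network and every $Z:V\to\mathcal M_n$. Then there is a continuous $S:\mathcal M_n\to\mathbb R^n$ with $\|Sx\|_*\le2^{q-2}M$ and $\langle Sx-Sy,x-y\rangle\ge\|x-y\|^q$.*

*Proof.* Take a finite set $V\subset\mathcal M_n$ and $Z_v=v$. The maximum of (2.4) over $\|S_v\|_*\le M/2$ is $M\mathcal D(Z)\ge\mathcal E_q(Z)$. By the minimax theorem, one choice of $(S_v)$ serves for all networks with $|c|=1$. It therefore satisfies the required inequality for every pair in $V$.

By Tychonoff's theorem, there is such a map $S_0$ on all of $\mathcal M_n$, bounded by $M/2$. It is measurable by Lemma 2.3(iii). Put $Sx=2^{q-1}\mathbb E\,S_0((x+z)/2)$, with $z$ uniformly distributed on $\mathcal M_n$. This map is continuous and has the stated properties. □

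**Lemma 2.9.** *Let $|c|=1$, let $A,B\subset V$ be disjoint, and let $Y:V\to\mathcal M_n$ have mass at most $b$ at each vertex of $A$. Let $\operatorname{cap}(A,B)$ be the probability that $v_0\in B$ and that the next visit to $A\cup B$ is in $A$. There is a map $W:V\to b\mathcal M_n$, equal to $Y$ on $A$ and to $0$ on $B$, such that*
$$\mathcal D(W)\le2\sum_{v\notin B}\|\Delta Y_v\|+2b\operatorname{cap}(A,B).$$

*Proof.* Set $W=0$ on components that miss $A\cup B$, and discard them. Put $U=V\setminus(A\cup B)$ and $e=\sum_{v\notin B}\|\Delta Y_v\|$. Let $W$ be the harmonic extension to $U$ of the prescribed values. Its values lie in $b\mathcal M_n$. For $v\in B$, the measures $\Delta W_v$ are nonnegative, and their total mass is at most $b\operatorname{cap}(A,B)$.

Write $Y=W+H+G$, where $H$ is harmonic on $U$, vanishes on $A$, and equals $Y$ on $B$. Then $G=0$ on $A\cup B$ and $\Delta G=\Delta Y$ on $U$. Let $p(w,v)$ be the probability that the chain started at $w$ enters $A\cup B$ at $v$. Since $\Delta$ is self-adjoint,
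$$\Delta G_v=-\sum_{w\in U}p(w,v)\Delta Y_w,\qquad v\in A.$$
Hence $\sum_A\|\Delta Y-\Delta G\|\le e$.

On $A$ we have $\Delta H\ge0$, and the norm of a nonnegative measure is its mass. Since $\sum_A\Delta W=-\sum_B\Delta W$, taking total masses gives $\sum_A\|\Delta H\|\le e+b\operatorname{cap}(A,B)$. Adding the three estimates proves the lemma. □

**Lemma 2.10.** *Let $n=2^k$ and $0<\theta,\eta\le1$. For $x,y\in\mathcal M_n$, call a node $I$ displaced if*
$$|\min\{x(I),8\theta\}-\min\{y(I),8\theta\}|\ge\eta\theta.$$
*Let $\mu(x,y)$ be the $(x+y)$-mass of the union of the displaced nodes. For every network and every $Z:V\to\mathcal M_n$,*
$$\sum_{v,w}c(v,w)\mu(Z_v,Z_w)\le C\eta^{-4}\theta^{-1}\ln(2/\theta)\,\mathcal D(Z).$$

*Proof.* Let $\psi(0)=0$ and $\psi'(t)=\min\{t/(9\theta),1\}$, and put $D(s,t)=\psi(s)-\psi(t)-\psi'(t)(s-t)\ge0$. Write $w_I^x\ge0$ for $w_I(a)$ with $a_I=\psi(x(I))$. Define
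$$\langle Sx,u\rangle=\sum_Iw_I^x\,\psi'(x(I))\,u(I).$$
By (2.2), $\|Sx\|_*\le\sum_Iw_I^x\le\int_0^1\psi'(t)\,dt/t\le C\ln(2/\theta)$. By Lemma 2.5,
$$\langle Sx-Sy,x-y\rangle\ge\sum_J\big[w_J^xD(y(J),x(J))+w_J^yD(x(J),y(J))\big].\tag{2.5}$$

Let $I$ be a maximal displaced node, say with $x(I)>y(I)=s$. Then $s\le8\theta$ and $x(I)-s\ge\eta\theta$, so $x(I)-s\ge\eta x(I)/9$. Starting at $I$, follow children of largest $x$-mass as long as this mass is at least $s+\eta\theta/2$. Each node $J$ on this path has $y(J)\le s$, and thus $D(y(J),x(J))\ge\eta^2\theta/72$. The weights along the path telescope:
$$\sum_Jw_J^x\ge\psi(x(I))-\psi\Big(s+\frac{\eta\theta}2\Big)\ge\frac\eta{18}\cdot\frac{x(I)-s}2\ge\frac{\eta^2x(I)}{324}.$$
Maximal displaced nodes are disjoint, so the right side of (2.5) is at least $\eta^4\theta\mu(x,y)/C$. Now apply (2.4). □

From now on, put
$$n_0=3,\qquad n_{h+1}=2^{n_h-1},\qquad L_h=12^{h+1}.$$
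By induction, $n_h\ge\operatorname{tow}(h)+2$. To *clip* a sequence to $[b,2b]$ means to replace each term by the nearest point of this interval.

**Lemma 2.11.** *Let $n=n_h$ and $b>0$. To every nonincreasing sequence $z_0,\dots,z_n$ in $[0,\infty]$ with $z_0\ge2b$ and $z_n\le b$, one can assign an index $r=\sigma_b(z)\in\{0,\dots,n-1\}$ with the following properties.*

(i) *$z_r>b$ and $z_{r+1}<2b$.*

(ii) *$\sigma_b(z)$ depends only on the sequence clipped to $[b,2b]$.*

(iii) *$\sigma_b$ takes at most $L_h$ values on any family whose clipped sequences are within $b/(2L_h)$ of one another in the supremum norm.*

*Proof.* The successive decrements of the clipped sequence, divided by $b$, form a probability measure. It suffices to choose, for each $x\in\mathcal P_n$, a point of $[n]$ in the convex hull of its support, so that at most $L_h$ points are chosen on any set of diameter at most $1/L_h$. For $h=0$, any choice will do.

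Let $h\ge1$, so that $n=2^k$ and $k+1=n_{h-1}$. Let $\Phi_r$ be the largest $x$-mass of a node at level $r$, and put $\Phi_{k+1}=0$. By induction we may take $r=\sigma_{1/3}(\Phi)$. Choose a node $I$ at level $r$ with $x(I)>1/3$. If $r=k$, select the point of $I$. Otherwise, $I$ has a child with mass in $(0,2/3)$. One endpoint of that child lies in the convex hull of the support, and we select it.

On a set of diameter at most $1/L_h$, at most $L_{h-1}$ levels occur. Each node that occurs has mass greater than $1/4$ for a fixed member of the set, so there are at most three such nodes per level. Each node offers at most four points. The total is at most $12L_{h-1}=L_h$. □

## 3. Main results

We begin with a scheme that needs no auxiliary function on $K$. It applies (1.3), with the entropy as $\varphi$, to the barycentric coordinates of a growing polytope.

Put $\eta=\varepsilon^q$ and $\rho=\eta/8$, and choose $y_1\in K$. At stage $t$, the points $y_1,\dots,y_t$ are given. Start with the uniform vector $\lambda^1\in\mathcal P_t$ and perform $m_t=1+\lceil32\eta^{-2}\ln t\rceil$ steps
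$$x_i=\sum_{s\le t}\lambda_s^iy_s,\qquad\lambda_s^{i+1}=\frac{\lambda_s^ie^{-\rho f(x_i,y_s)}}{\sum_{l\le t}\lambda_l^ie^{-\rho f(x_i,y_l)}}.\tag{3.1}$$
Let $\bar x_t$ be the mean of the points $x_i$, and $\psi_t$ the mean of the affine functions $f(x_i,\cdot)$.

If some $y\in K$ satisfies $\psi_s(y)\le-\eta$ for all $s\le t$, take it as $y_{t+1}$. Otherwise, separation in $\mathbb R^t$ gives $\alpha\in\mathcal P_t$ with $\sum\alpha_s\psi_s\ge-\eta$ on $K$. In that case, stop and output $\bar x=\sum\alpha_s\bar x_s$.

**Theorem 3.1.** *Let $2\le q<3$ and $0<\varepsilon\le1/2$. For every $X$, $K$, and admissible $T$, the scheme stops after at most $\operatorname{tow}(\varepsilon^{-C_q})$ evaluations, and $\|\bar x-\hat x\|\le\varepsilon$.*

*Proof.* If the scheme stops, then (2.1) and convexity give
$$\|\bar x-\hat x\|^q\le-\sum\alpha_s\psi_s(\hat x)\le\varepsilon^q.$$

The numbers $f(x_i,y_s)$ lie in $[-2,2]$ and have mean zero under $\lambda^i$. By Hoeffding's lemma, the denominator in (3.1) is at most $e^{2\rho^2}$. Since $\lambda_s^{m_t+1}\le1$, we get $\psi_t(y_s)\ge-2\rho-\ln t/(\rho m_t)$. Hence
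$$\psi_t(y_s)\ge-\eta/2\quad(s\le t),\qquad\psi_t(y_s)\le-\eta\quad(s>t).\tag{3.2}$$

Let $1/\delta\ge2$ be the least integer with $(\eta\delta/64)^q\ge100\delta^3$. Since $q<3$, we have $1/\delta\le\varepsilon^{-C_q}$. Put $\tau=\eta\delta/128$. Color each pair of stages $s<t$ by $(\psi_t(y_s),\psi_s(y_t))$, rounded down to multiples of $\tau$.

Suppose that $t_1<\dots<t_{2n}$ is homogeneous. Define $Ru=\sum_iu_iy_{t_{2i-1}}$ for $u\in\mathbb R^n$. If $u\in\mathcal P_n-\mathcal P_n$, apply the linear part of $\psi_{t_{2l}}$ to $Ru$. This functional has norm at most $1$, so (3.2) gives
$$\|Ru\|_X\ge\frac\eta2\max_l|u([l])|-2\tau\ge\frac\eta4\|u\|-2\tau.$$
The right side is at least $\eta\delta/64$ when $\|u\|\ge\delta/8$. Thus Lemma 2.6 applies to $A=R^*TR$, and $n\le\operatorname{tow}(C\delta^{-5})$. By Lemma 2.3(ii), the number of stages, and hence the number of evaluations, is at most $\operatorname{tow}(\varepsilon^{-C_q})$. □

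*Remark 3.2.* For comparison, suppose that $K$ carries a differentiable function $\varphi$ whose derivative satisfies (1.2). Its Bregman distance $D$ satisfies $\|y-x\|^q/q\le D(y,x)\le4$. From (1.3), (2.1), and Young's inequality, we obtain the classical estimate
$$\rho\|x_n-\hat x\|^q\le D(\hat x,x_n)-D(\hat x,x_{n+1})+\rho^{q/(q-1)}.$$
With $\rho=N^{-(q-1)/q}$, the mean of $N$ iterates is within $\varepsilon$ of $\hat x$ once $N\ge5^q\varepsilon^{-q^2}$. In particular, the subclass of gradient operators has polynomial complexity in every Banach space.

We now turn to the lower bounds. By Lemma 2.4, each also holds for randomized methods.

**Theorem 3.3.** *There is $\kappa>0$ such that $N_2(\varepsilon)\ge\exp(\kappa\varepsilon^{-1/3})$ for all sufficiently small $\varepsilon$.*

*Proof.* Let $p\ge2$ be an integer, $k=2^{p-1}$, and $n=2^k$. Give $\mathbb R^n$ the norm
$$\|u\|_X=\Big(\sum_{I\text{ node}}|u(I)|^p\Big)^{1/p}.$$
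Since $(k+1)^{1/p}\le2$, the diameter of $\mathcal P_n$ is at most $4$.

For $0\le i<p$, let $\mathcal T_i$ be the tree formed by the nodes whose level is a multiple of $2^i$. Let $w_I^i(x)$ be the weights of Lemma 2.5 in this tree, for $a_I=x(I)$. Define
$$\langle S_ix,u\rangle=\sum_{I\in\mathcal T_i}w_I^i(x)u(I),\qquad\langle S'x,u\rangle=\frac1{k+1}\sum_Ix(I)u(I),\qquad S=8p\sum_{i<p}S_i+4S'.$$
By (2.2) and Hölder's inequality,
$$|\langle S_ix,u\rangle|\le\|u\|_X\int_0^1t^{-(1-1/p)}\,dt=p\|u\|_X.$$
Also $\|S'x\|\le1$. Hence $S$ is continuous and $\|Sx\|\le9p^3$ on $\mathcal P_n$.

Let $x,y\in\mathcal P_n$, $u=x-y$, and $G=\langle Sx-Sy,u\rangle$. For a nonroot node $I\in\mathcal T_i$ with parent $I^-$ in $\mathcal T_i$, put
$$e_I^i=\min\{|u(I)|,|u(I)-u(I^-)|\}.$$
Then $|u(I)|\le e_I^i+|u(I^-)|$. Starting at any node, apply this repeatedly, each time taking for $2^i$ the largest power of two that divides the current level. In at most $p$ steps we reach the root, where $u$ vanishes. By the Cauchy–Schwarz inequality and Lemma 2.5,
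$$\max_Iu(I)^2\le p\sum_{i,I}(e_I^i)^2\le G/4.$$
The term $S'$ gives $\sum_Iu(I)^2\le(k+1)G/4$. Therefore $\|u\|_X^p\le(k+1)(G/4)^{p/2}$, and so $\|u\|_X^2\le G$.

Now apply Lemma 2.4 with the largest $p$ for which $1152p^3\le1/\varepsilon$. □

The following inequality is the main step toward the tower bound. Passing from $n_{h-1}$ to the exponentially larger $n_h$ will cost only a factor $(L_hj)^C$.

**Theorem 3.4.** *There is an absolute constant $C_0$ such that, for all integers $h\ge0$ and $j\ge2$, every network $c$, and every $Z:V\to\mathcal M_{n_h}$,*
$$\mathcal E_2(Z)\le\Lambda_h(j)\big(\mathcal D(Z)+2^{-j}|c|\big),\qquad\Lambda_h(j)=(L_hj)^{C_0(h+1)}.\tag{3.3}$$

*Proof.* For $h=0$, (2.4) with $S_v=Z_v$ gives $\mathcal E_2(Z)\le6\mathcal D(Z)$. Let $h\ge1$ and assume (3.3) for $h-1$. Write $n=n_h=2^k$, $k+1=n_{h-1}$, and $L=L_{h-1}$. We may assume $|c|=1$. The constants $C$ below do not depend on $C_0$. In Steps 1–4, fix a scale $\theta\in\{1,1/2,\dots,2^{-j-3}\}$.

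*Step 1. Selected pairs.* Let $x\in\mathcal M_n$. Consider any branch $\Gamma$ that contains both a node with mass in $[\theta,2\theta]$ and a node that is minimal among all nodes of mass greater than $\theta/2$. Using Lemma 2.11 for $h-1$, put
$$r_0=\sigma_{2\theta}\big(\infty,x(\Gamma_0),\dots,x(\Gamma_k)\big),\qquad r_1=\sigma_{\theta/2}\big(x(\Gamma_0),\dots,x(\Gamma_k),0\big).$$
We say that $x$ *selects* the pair $a=(I,J)=(\Gamma_{r_0},\Gamma_{r_1})$. Then $x(I)<4\theta$ and $x(J)>\theta/2$, and all nodes of $\Gamma$ with mass in $[\theta,2\theta]$ lie between $I$ and $J$, inclusive. Every chain of nodes with masses in $[\theta,2\theta]$ extends to such a branch. It therefore lies between the members of one selected pair.

The node $I$ is partitioned by $J$ and the siblings of $\Gamma_{r_0+1},\dots,\Gamma_{r_1}$. Let $\pi_au\in\mathbb R^{k+1}$ list the $u$-masses of these intervals from left to right, padded with zeros. The linear map $\pi_a$ depends only on $a$, and $\|\pi_au\|\le\|u\|$.

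*Step 2. Cutoff functions with bounded overlap.* Define the pseudometric
$$d_J(x,y)=\max\big\{|\min\{x(H),8\theta\}-\min\{y(H),8\theta\}|: H\text{ a node},\ H\subset J\text{ or }H\supset J\big\}.$$
For each pair $a=(I,J)$ that is selected by some measure, put
$$\chi_a(x)=\Big(1-\frac{8L}\theta\inf\{d_J(x,y):y\text{ selects }a\}\Big)_+ .$$
If $\chi_a(x)>0$, then $x(I)\le5\theta$.

Let $\mathcal Q(x)$ be the family of minimal nodes of $x$-mass greater than $\theta/4$. These nodes are disjoint. We claim that each pair $a=(I,J)$ with $\chi_a(x)>0$ can be assigned to some $Q\in\mathcal Q(x)$ with $Q\subset J$, so that each $Q$ receives at most $L^2$ pairs.

Fix a branch $\Gamma^Q$ through each $Q$. Given $a$, choose $y$ that selects $a$ along a branch $\Gamma$ and satisfies $d_J(x,y)<\theta/(8L)$. Let $H\in\Gamma$ be the minimal node of $y$-mass greater than $\theta/2$. Then $H\subset J$ and $x(H)>\theta/4$. Assign $a$ to some $Q\in\mathcal Q(x)$ contained in $H$.

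The branches $\Gamma$ and $\Gamma^Q$ agree down to $H$, and every node strictly below $H$ has $y$-mass at most $\theta/2$. So the clipped sequences of $y$ along the two branches coincide. They are within $\theta/(8L)$ of the clipped sequences of $x$ along $\Gamma^Q$. By Lemma 2.11(iii), at most $L$ values of each of $r_0,r_1$ occur for a given $Q$. Since $I$ and $J$ lie on $\Gamma^Q$, the claim follows. In particular,
$$\#\{a:\chi_a(x)>0\}\le4L^2/\theta.\tag{3.4}$$

*Step 3. Changes of the cutoff functions.* Put $\eta=1/(32Lj)$ and use the terminology of Lemma 2.10. Suppose that $\chi_a(x)>0$ and $|\chi_a(x)-\chi_a(y)|\ge1/(4j)$. Then $J$ is contained in, or contains, a maximal displaced node.

In the first case, the node $Q$ assigned to $a$ lies in the union of the displaced nodes. There are at most $4\mu(x,y)/\theta$ such $Q$.

For the second case, there are at most $\mu(x,y)/(\eta\theta)$ maximal displaced nodes $H$. If $H\subset J$, then $Q$ lies in the largest node that contains $H$ and has $x$-mass at most $5\theta$. This leaves at most $20$ choices of $Q$ for each $H$.

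Exchanging $x$ and $y$, we find that at most $48L^2\mu(x,y)/(\eta\theta)$ of the functions $\chi_a$ change by $1/(4j)$ or more. Lemma 2.10, applied to the law of $(v_0,v_t)$, gives
$$\nu_\theta(t):=\mathbb E\,\#\Big\{a:|\chi_a(Z_{v_0})-\chi_a(Z_{v_t})|\ge\frac1{4j}\Big\}\le(Lj)^C\theta^{-2}\,t\,\mathcal D(Z).\tag{3.5}$$

Let $A_a=\{v:\chi_a(Z_v)\ge1/2\}$ and $B_a=\{v:\chi_a(Z_v)=0\}$. Call a time interval a *passage* if the chain starts it in $B_a$, ends it in $A_a$, and avoids both sets in between. Passages are disjoint, and the expected number that start in $[0,2^j)$ is $2^j\operatorname{cap}(A_a,B_a)$.

At most one of these ends after time $2^j$, and then $v_{2^j}\notin B_a$. Each of the others is a union of at most $2j$ dyadic time intervals. Across one of those intervals, $\chi_a$ changes by at least $1/(4j)$. By stationarity, (3.4), and (3.5),
$$\sum_a\operatorname{cap}(A_a,B_a)\le\frac{4L^2}{2^j\theta}+\sum_{i=0}^j2^{-i}\nu_\theta(2^i)\le(Lj)^C\theta^{-2}\big(\mathcal D(Z)+2^{-j}\big).\tag{3.6}$$

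*Step 4. Use of the induction hypothesis.* Apply Lemma 2.9 to $Y=\pi_aZ$, with the sets $A_a,B_a$ and $b=5\theta$. This gives a map $W^a:V\to5\theta\mathcal M_{k+1}$. Let $c_a$ be the network $c$ with the edges inside $B_a$ deleted. This deletion changes neither $\mathcal E_2(W^a)$ nor $\mathcal D(W^a)$. The induction hypothesis for $W^a/(5\theta)$ gives
$$\mathcal E_2(W^a)\le\Lambda_{h-1}(j)\big(5\theta\,\mathcal D(W^a)+25\theta^22^{-j}|c_a|\big).$$
By (3.4), we have $\sum_a|c_a|\le8L^2/\theta$ and
$$\sum_a\mathcal D(W^a)\le\frac{8L^2}\theta\mathcal D(Z)+10\theta\sum_a\operatorname{cap}(A_a,B_a).$$
Together with (3.6), this yields
$$\sum_a\mathcal E_2(W^a)\le(Lj)^C\Lambda_{h-1}(j)\big(\mathcal D(Z)+2^{-j}\big).\tag{3.7}$$

*Step 5. Every large increment is seen by a selected pair.* Let $x,y\in\mathcal M_n$ with $x([n])\ge y([n])$. Put $u=y-x$, and suppose that $\delta=\|u\|\ge2^{-j}$. We claim that, at some scale $\theta\ge\delta/16$, the measure $x$ selects a pair $a$ with
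$$\|\pi_au\|\ge\frac\delta{12(j+4)}.\tag{3.8}$$

Write $U(s)=u([s])$, with $U(0)=0$, and call $\alpha$ and $\beta$ the ends of the node $(\alpha,\beta]$. We first find a node $H$ with $x(H)\ge\delta/8$ such that $|U|\ge\delta/4$ at one of its ends.

Choose $s$ with $|U(s)|\ge\delta/2$. If $x(\{s\})\ge\delta/4$, take $H=\{s\}$. Otherwise, let $(\alpha,\beta]$ be the largest node that contains $s$ and has $x$-mass less than $\delta/4$. It is not the root, because $x([n])\ge\delta$. Since $y\ge0$,
$$U(\beta)\ge U(s)-\delta/4,\qquad U(\alpha)\le U(s)+\delta/4.$$
So $|U|\ge\delta/4$ at $\alpha$ or at $\beta$. Each of these points is an end of the parent of $(\alpha,\beta]$ or of that parent's heavier child. This provides $H$.

Split the path from the root to $H$ into runs on which the $x$-mass lies in one interval $[\theta,2\theta)$. There are at most $j+4$ runs, all with $\theta>\delta/16$, and each lies within a selected pair.

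Now follow $U$ at the left ends of the nodes on this path. Its increment over a run is the mass of an interval under the corresponding $\pi_au$. Its increment between two runs, from a node $I$ to a child $I'$, is either $0$ or $u(I)-u(I')$. Passing to the right end of $H$ adds $u(H)$. Thus the value of $U$ at either end of $H$ is a sum of at most $3(j+4)$ terms, each bounded in modulus by some $\|\pi_au\|$. This proves (3.8).

*Step 6. Summation.* Apply Step 5 to $x=Z_v$ and $y=Z_w$, ordered by total mass. Then $\chi_a(Z_v)=1$. If $w\in A_a$, we have $\pi_au=W^a_w-W^a_v$. If $w\notin A_a$, then $\chi_a$ changes by more than $1/2$, and we use $\delta^2\le256\theta^2$. Therefore
$$\mathcal E_2(Z)\le4^{-j}+Cj^2\sum_\theta\Big(\theta^2\nu_\theta(1)+\sum_a\mathcal E_2(W^a)\Big).$$
By (3.5) and (3.7), this is at most $(Lj)^C\Lambda_{h-1}(j)(\mathcal D(Z)+2^{-j})$. Taking $C_0\ge C$ completes the induction. □

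**Theorem 3.5.** *Let $2<q<3$. For every $h\ge0$, there is a continuous map $S:\mathcal P_{n_h}\to\mathbb R^{n_h}$ with*
$$\|Sx\|_*\le e^{C_q(h+1)^2},\qquad\langle Sx-Sy,x-y\rangle\ge\|x-y\|^q.$$
*Consequently, there is $\kappa_q>0$ such that $N_q(\varepsilon)\ge\operatorname{tow}\big(\kappa_q\sqrt{\ln(1/\varepsilon)}\big)$ for all sufficiently small $\varepsilon$.*

*Proof.* We first remove the additive term from (3.3). Fix a network and $Z:V\to\mathcal M_{n_h}$, and put $d=\mathcal D(Z)$. For $i\ge1$ and $\delta=2^{-i}$, call an edge *long* if $\|Z_v-Z_w\|\ge\delta$. Let $\pi(v)$ be the sum of $c(v,w)$ over the long edges at $v$, and put $s_i=\sum_v\pi(v)$. Discard the components without long edges.

Put $m(v)=\pi(v)+\sum_wc(v,w)$. Consider the walk that moves from $v$ to $w$ with probability $c(v,w)/m(v)$ and stops with probability $\pi(v)/m(v)$. Start it from the measure $\pi$. Let $G(v,w)m(w)$ be the expected number of visits to $w$ starting from $v$. Then $G$ is symmetric and $\sum_wG(v,w)\pi(w)=1$. The joint measure of the first and last vertices is thus a network
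$$c'(v,w)=\pi(v)G(v,w)\pi(w),\qquad|c'|=s_i.$$

The number of visits to $w$ has integral $m(w)$, and the mean increment of $Z$ at such a visit is $\Delta Z_w/m(w)$. Hence $Z$ along the walk is a martingale plus a process whose total variation has integral at most $d$. With primes referring to $c'$, this gives $\mathcal D'(Z)\le d$.

At every vertex, stopping and crossing a long edge are equally likely. So a long edge is crossed with probability $1/2$. In that event, $Z$ reaches distance at least $\delta/2$ from its initial value. Optional stopping at the first such time, with Jensen's inequality, gives
$$\mathcal E_1'(Z)\ge s_i\delta/4-d.$$
Therefore either $s_i\le8d/\delta$ or, by the Cauchy–Schwarz inequality and Theorem 3.4,
$$s_i\delta^2/64\le\mathcal E_2'(Z)\le\Lambda_h(j)(d+2^{-j}s_i).$$
Take $j=j_i=C(i+(h+1)^2)$, with an absolute integer $C$ so large that $\Lambda_h(j_i)2^{-j_i}\le\delta^2/128$. In both cases, $s_i\le128\cdot4^i\Lambda_h(j_i)d$.

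Since $\mathcal M_{n_h}$ has diameter $1$ and $q>2$,
$$\mathcal E_q(Z)\le\sum_{i\ge1}2^{q(1-i)}s_i\le Cd\sum_{i\ge1}2^{-(q-2)i}\big(12^{h+1}j_i\big)^{C_0(h+1)}\le e^{C_q(h+1)^2}d.$$
Lemma 2.8 now provides $S$.

For small $\varepsilon$, take the largest $h$ with $128e^{C_q(h+1)^2}\le1/\varepsilon$. Lemma 2.4 applies with $k=n_{h-1}-1\ge\operatorname{tow}(h-1)$. It gives $N_q(\varepsilon)\ge\operatorname{tow}(h-2)$ once $h$ is large, which is the stated bound. □

Finally, the restriction $q<3$ in Theorem 3.1 is necessary.

**Theorem 3.6.** *If $q\ge3$ and $\varepsilon\le1/3072$, then $N_q(\varepsilon)=\infty$.*

*Proof.* For $u\in\mathbb R^n$, let $F_u$ be the piecewise linear function on $[0,n]$ with $F_u(0)=0$ and $F_u(i)=u([i])$. For $x\in\mathcal P_n$, put
$$\langle Sx,u\rangle=-24\int F_x^2\,dF_u.$$
The vector $-Sx/24$ is nondecreasing with entries in $[0,1]$, so $\|Sx\|_*\le24$. For $u=x-y$ with $x,y\in\mathcal P_n$, integration by parts gives
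$$\langle Sx-Sy,u\rangle=12\int F_u^2\,d(F_x+F_y)\ge12\int F_u^2\,|dF_u|\ge8\max|F_u|^3\ge\|u\|^3\ge\|u\|^q.$$
Apply Lemma 2.4 with $M=24$, and let $k\to\infty$. □

*Remark 3.7.* By Remark 3.2, the feasible sets produced by Theorems 3.3 and 3.5 carry, for small $\varepsilon$, no auxiliary function whose derivative satisfies (1.2). Those theorems show that no other method makes up for its absence. They do not conflict with [2], whose hypotheses include such a function, up to constants, and a Lipschitz-type restriction on $f$.

*Remark 3.8.* Two gaps remain in (1.4). For $2<q<3$, the heights of the two towers do not match. For $q=2$, we do not know whether $N_2(\varepsilon)$ has an elementary bound, since the last series in the proof of Theorem 3.5 diverges there.
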